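\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\mC}{\mathcal C}
\newcommand{\mF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Direct Proof of Equilibrium Uniqueness for the Aligned and Degraded Gaussian Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The game played by the receivers of an aligned and degraded Gaussian broadcast channel is considered, with dirty paper coding in the order $(K,\ldots,1)$ and a joint covariance or sum power constraint. Yerramalli, Jain and Mitra proved that its normalized equilibrium (NoE) is unique for weights $r_1\ge\cdots\ge r_K>0$, using diagonal strict concavity and a matrix trace inequality. This paper gives a short proof that needs neither. Transferring one receiver's covariance to the strongest receiver shows that only the strongest receiver is served at equilibrium, which leaves a single-user problem. A separate, longer argument shows that the NoE of this game is in fact unique for every positive weight vector.
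\end{abstract}

\section{Introduction}
\label{sec:intro}
We study a multi-antenna Gaussian \textbf{broadcast channel} whose $K$ receivers compete for a shared transmit budget. Each receiver chooses the covariance of its own signal and is paid its own rate. Yerramalli, Jain and Mitra \cite{YJM12} introduced this game and described its outcomes by Rosen's normalized equilibria (NoEs) \cite{Rosen65}, which are indexed by a vector $\underline r$ of positive weights. Their main theorem \cite[Prop.~3]{YJM12} concerns the aligned and degraded broadcast channel (ADBC) with dirty paper coding (DPC), where receiver 1 is the strongest and is encoded last. It states that exactly one NoE exists when $r_1\ge\cdots\ge r_K>0$. \textit{We aim to prove this theorem directly, by finding the equilibrium.}

The known proof compares two hypothetical equilibria, as was done for the multiple access channel in \cite{BLDJD}. Their Karush-Kuhn-Tucker conditions reduce uniqueness to diagonal strict concavity (DSC). Summation by parts reduces DSC to the trace inequality of Belmega, Jungers and Lasaulce \cite{BJL}, together with its equality case. That inequality, which extends the two-term case in \cite{BLD}, is proved by induction from two further trace lemmas. Existence is taken from Rosen's fixed point argument. Furuichi and Lin \cite{FL} simplified and sharpened the two-term inequality, and their version gives uniqueness for $K=2$ and $r_1\ge r_2/4>0$ \cite[Lemma~2]{YJM12}. The extended paper \cite[Thms.~1 and 2]{YJM13} follows the same route under a sum power constraint. We know of no proof that takes a different one.

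Our contributions, all for the ADBC with this encoding order, are as follows. (1) We show that a receiver gets nothing at an NoE if a stronger receiver has at least the same weight. (2) We deduce the main theorem of \cite{YJM12} and identify its equilibrium, for any compact convex constraint on the total covariance. This proof uses no multipliers, no fixed point theorem, no DSC and none of the inequalities in \cite{BJL,BLD,FL}. (3) We give an equally short proof of the two-user result under the covariance constraint, with no restriction on the positive weights. (4) With more work, we extend uniqueness to all positive weights and all $K$. To our knowledge this extension is new. It is not needed for (1)--(3).

Step (1) is an equilibrium analogue of a classical principle: the sum rate of a degraded channel is maximized by serving only its best receiver. Comparing weighted marginal utilities is also the basis of Tse's greedy power allocation \cite{Tse}. Step (4) borrows a weighted trace inner product and a completion of squares from \cite{BJL}. It also uses a standard device, the entrywise comparison in two eigenbases that yields Lipschitz bounds such as the one in \cite{Kittaneh}.

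Section \ref{sec:model} defines the game. Section \ref{sec:game} contains the proofs, with the main theorem in Section \ref{sec:ordered}, and Section \ref{sec:conclusions} gives a summary.

\section{Signal Model and Preliminaries}
\label{sec:model}
Covariances are real symmetric $t\times t$ matrices, $|A|$ is the determinant, and $A\preceq B$ means that $B-A$ is positive semi-definite. We use three textbook facts without further comment.
\begin{itemize}
\item $\log|X|$ is strictly concave on $X\succ0$, with gradient $X^{-1}$.
\item If $0\prec A\preceq B$, then $B^{-1}\preceq A^{-1}$.
\item If $A,B\succeq0$, then $\Tr(AB)\ge0$, with equality only if $AB=0$.
\end{itemize}

\subsection{Broadcast channel model}
The transmitter sends a sum of independent Gaussian signals with covariances $Q_1,\ldots,Q_K$. In an ADBC \cite{Weingarten06}, receiver $k$ observes this sum in Gaussian noise of covariance $N_k$, where
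\begin{equation}
0\prec N_1\preceq N_2\preceq\cdots\preceq N_K.
\label{e:degraded}
\end{equation}
Put
\begin{equation}
M_k=N_k+\sum_{i<k}Q_i,\qquad X_k=M_k+Q_k.
\end{equation}
With DPC in the order $(K,\ldots,1)$, the utility of receiver $k$ is
\begin{equation}
v_k(Q_k,Q_{-k})=\log|M_k+Q_k|-\log|M_k|,
\end{equation}
where $Q_{-k}$ lists the other covariances. The feasible set is
\begin{equation}
\mF=\Big\{Q=(Q_1,\ldots,Q_K): Q_k\succeq0,\ \sum_k Q_k\in\mC\Big\},
\end{equation}
where $\mC$ is any nonempty compact convex set of positive semi-definite matrices. The \textit{covariance constraint} is $\mC=\{A:0\preceq A\preceq{\bf S}\}$, with ${\bf S}\succeq0$ possibly singular. The \textit{sum power constraint} is $\mC=\{A\succeq0:\Tr A\le P_{tot}\}$.

\subsection{Normalized equilibrium points}
\begin{mydef}[\cite{Rosen65,YJM12}]
Given weights $r_1,\ldots,r_K>0$, a point $Q\in\mF$ is a \textbf{normalized equilibrium} if $P=Q$ maximizes
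\begin{equation}
f(P,Q,\underline r)=\sum_{k=1}^K r_k\,v_k(P_k,Q_{-k})
\end{equation}
over $P\in\mF$.
\end{mydef}

The function $f$ is strictly concave in $P$, and its gradient at $P=Q$ has components
\begin{equation}
G_k=r_kX_k^{-1}.
\end{equation}
Since $\mF$ is convex, $Q\in\mF$ is an NoE if and only if
\begin{equation}
\sum_{k=1}^K\Tr\left[G_k(P_k-Q_k)\right]\le0\quad\text{for all }P\in\mF.
\label{e:first}
\end{equation}

\section{Equilibria of the Broadcast Channel Game}
\label{sec:game}

\subsection{Existence and uniqueness for ordered weights}
\label{sec:ordered}
We first determine which receivers cannot be served.

\begin{lemma}
\label{l:transfer}
If $j<k$ and $r_j\ge r_k$, then $Q_k=0$ at every NoE.
\end{lemma}
\begin{IEEEproof}
By (\ref{e:degraded}) we have $X_k\succeq X_j+Q_k$, so $G_k\preceq r_j(X_j+Q_k)^{-1}$. Replacing $(Q_j,Q_k)$ by $(Q_j+Q_k,0)$ preserves the total covariance and is therefore feasible. For this deviation, (\ref{e:first}) gives
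\begin{align*}
0&\ge\Tr\left[(G_j-G_k)Q_k\right]\\
 &\ge r_j\Tr\left[\left(X_j^{-1}-(X_j+Q_k)^{-1}\right)Q_k\right]\\
 &=r_j\sum_i\Big(\lambda_i-\frac{\lambda_i}{1+\lambda_i}\Big)
  =r_j\sum_i\frac{\lambda_i^2}{1+\lambda_i},
\end{align*}
where $\lambda_i\ge0$ are the eigenvalues of $X_j^{-1/2}Q_kX_j^{-1/2}$. They must all vanish, so $Q_k=0$.
\end{IEEEproof}

The main theorem of \cite{YJM12} follows, in an explicit form.

\begin{prop}
\label{p:main}
For $r_1\ge\cdots\ge r_K>0$, the ADBC game has exactly one NoE. It is $(A^*,0,\ldots,0)$, where $A^*$ is the maximizer of $\log|N_1+A|$ over $A\in\mC$.
\end{prop}
\begin{IEEEproof}
By compactness and strict concavity, $A^*$ exists and is unique. Let $Q$ be an NoE. Lemma \ref{l:transfer} gives $Q_2=\cdots=Q_K=0$. Comparing $Q$ with the deviations $(A,0,\ldots,0)$, $A\in\mC$, shows that $Q_1$ maximizes $\log|N_1+A|$. Hence $Q_1=A^*$.

Conversely, at $(A^*,0,\ldots,0)$ we have $G_k=r_k(N_k+A^*)^{-1}\preceq G_1$. Thus every $P\in\mF$ satisfies
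\[
\sum_k\Tr(G_kP_k)\le\Tr\Big(G_1\sum_kP_k\Big)\le\Tr(G_1A^*),
\]
where the last step is the first-order condition for $A^*$. This is (\ref{e:first}).
\end{IEEEproof}

Under the covariance constraint, $A^*={\bf S}$. Under the sum power constraint, $A^*$ is the single-user water-filling solution for the noise $N_1$. The remaining results concern weights outside the range of the main theorem.

\subsection{Two receivers with a covariance constraint}
Here too the game reduces to one concave maximization, and the condition $r_1\ge r_2/4$ of \cite[Lemma~2]{YJM12} plays no role.

\begin{prop}
\label{p:two}
Under the covariance constraint, the two-user ADBC game has exactly one NoE for all $r_1,r_2>0$.
\end{prop}
\begin{IEEEproof}
Since $G_2\succ0$, taking $P=(Q_1,{\bf S}-Q_1)$ in (\ref{e:first}) shows that every NoE has $Q_1+Q_2={\bf S}$. At all feasible points with this sum, $G_2$ is the same matrix $r_2(N_2+{\bf S})^{-1}$. Raising $P_2$ to ${\bf S}-P_1$ cannot decrease the left side of (\ref{e:first}), so at these points (\ref{e:first}) is equivalent to
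\[
\Tr\left[(G_1-G_2)(A-Q_1)\right]\le0\quad\text{for all }0\preceq A\preceq{\bf S}.
\]
This holds exactly when $Q_1$ is the maximizer of the strictly concave function $r_1\log|N_1+A|-\Tr(G_2A)$ on $0\preceq A\preceq{\bf S}$.
\end{IEEEproof}

\subsection{Existence and uniqueness for arbitrary weights}
\label{sec:all}
We return to general $K$ and $\mC$. Write $Y_k=Q_1+\cdots+Q_k$, $Y_0=0$ and $x^+=\max(x,0)$. The next lemma says that the receivers water-fill to multiples of a common matrix $W$.

\begin{lemma}
\label{l:water}
Suppose that $\mC$ contains a positive definite matrix, and let $Q$ be an NoE. There is a matrix $D\succ0$ such that
\begin{equation}
\Tr\left[D(A-Y_K)\right]\le0\quad\text{for all }A\in\mC,
\label{e:price}
\end{equation}
and such that $W=D^{-1}$ and $Z_k=X_k-r_kW$ have the following property. For each $k$ there are an invertible matrix $T$ and real numbers $a_1,\ldots,a_t$ with
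\begin{equation}
\begin{aligned}
W&=TT^\top,\qquad M_k=T\diag(a_i)\,T^\top,\\
Q_k&=T\diag\big((r_k-a_i)^+\big)\,T^\top,\\
Z_k&=T\diag\big((a_i-r_k)^+\big)\,T^\top.
\end{aligned}
\label{e:water}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Condition (\ref{e:first}) says that $(G_1,\ldots,G_K)$ is normal to $\mF$ at $Q$. If the interior of one convex set meets another convex set, the normal cone to their intersection is the sum of their normal cones \cite[Cor.~23.8.1]{Rockafellar}. By the hypothesis on $\mC$, this applies to the sets $\{P:P_k\succeq0\text{ for all }k\}$ and $\{P:\sum_kP_k\in\mC\}$ of tuples of symmetric matrices.

A normal to the first set has components $-L_k$ with $L_k\succeq0$ and $L_kQ_k=0$. A normal to the second is orthogonal to all tuples with zero sum, so it equals $(D,\ldots,D)$ for some $D$ satisfying (\ref{e:price}). Hence $D=r_kX_k^{-1}+L_k$. It follows that $D\succ0$, $Z_k\succeq0$ and
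\[
Z_kDQ_k=X_kL_kQ_k=0.
\]
The positive semi-definite matrices $D^{1/2}Z_kD^{1/2}$ and $D^{1/2}Q_kD^{1/2}$ thus have zero product. One orthogonal matrix $O$ diagonalizes both, with respective eigenvalues $z_i,q_i\ge0$ satisfying $z_iq_i=0$. As $M_k=r_kW+Z_k-Q_k$, we may take $T=W^{1/2}O$ and $a_i=r_k+z_i-q_i$.
\end{IEEEproof}

\begin{prop}
\label{p:all}
For every $K$, every constraint set $\mC$ as in Section \ref{sec:model} and all $r_1,\ldots,r_K>0$, the ADBC game has exactly one NoE.
\end{prop}
\begin{IEEEproof}
\textit{Existence.} The maximizer of $f(\cdot,Q,\underline r)$ on $\mF$ is unique. It depends continuously on $Q$, because $f$ is continuous and $\mF$ is compact. Brouwer's theorem gives a fixed point, which is an NoE, as in \cite{Rosen65}.

\textit{Two reductions.} Delete each receiver $k$ for which $r_j\ge r_k$ for some $j<k$. By Lemma \ref{l:transfer} these receivers get zero at every NoE, and by (\ref{e:first}) the other covariances form an NoE of the smaller game. So we may assume $r_1<\cdots<r_K$.

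We may also assume that $\mC$ contains a positive definite matrix. The case $\mC=\{0\}$ is trivial. Otherwise take $A_0\in\mC$ of maximal rank, and let the columns of $U$ be an orthonormal basis of its range. This range contains that of every $A\in\mC$, since $(A+A_0)/2\in\mC$. Hence every feasible $Q_k$ has the form $U\bar Q_kU^\top$. The matrices $\bar N_k=(U^\top N_k^{-1}U)^{-1}$ satisfy (\ref{e:degraded}), and
\[
|N_k+UBU^\top|/|N_k|=|\bar N_k+B|/|\bar N_k|\quad\text{for }B\succeq0.
\]
So the game is the ADBC game with noises $\bar N_k$ and constraint set $U^\top\mC U$, which contains $U^\top A_0U\succ0$.

\textit{An estimate for one receiver.} Let $Q$ and $Q'$ be NoEs and apply Lemma \ref{l:water} to both. Primes refer to $Q'$, and $\Delta$ denotes a difference, as in $\Delta W=W-W'$. For $k\ge2$ we have $M_k\succeq X_{k-1}\succeq r_{k-1}W$, and likewise for $Q'$. Choosing $r_0\in(0,r_1)$ small enough, we obtain
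\begin{equation}
M_k\succeq r_{k-1}W,\quad M_k'\succeq r_{k-1}W'\quad(1\le k\le K).
\label{e:floor}
\end{equation}

For symmetric $A,B$ define $\ip{A}{B}=\Tr(DAD'B)$. Fix $k$, and take $T,a_i$ and $T',a_j'$ from (\ref{e:water}). With $\hat A=T^{-1}A\,(T')^{-\top}$ we have
\[
\ip{A}{B}=\sum_{i,j}\hat A_{ij}\hat B_{ij}.
\]
So $\ip{\cdot}{\cdot}$ is an inner product, and by its definition it does not depend on $k$. Let $\|\cdot\|$ be its norm. We claim that
\begin{equation}
2\ip{\Delta Q_k}{\Delta Z_k}\le\Big(\frac{r_k}{r_{k-1}}-1\Big)\|\Delta Y_{k-1}\|^2.
\label{e:key}
\end{equation}

We check this entry by entry. Fix $i,j$ and write $r=r_k$, $a=a_i$, $b=a_j'$, $c=(T^\top(T')^{-\top})_{ij}$ and $d=(T^{-1}T')_{ij}$. By (\ref{e:floor}), $a,b\ge r_{k-1}$. Under $A\mapsto\hat A$, the $(i,j)$ entries of $\Delta Y_{k-1}=\Delta M_k$, $\Delta Q_k$ and $\Delta Z_k$ become, respectively,
\begin{align*}
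p&=ac-bd,\\
q&=(r-a)^+c-(r-b)^+d,\\
z&=(a-r)^+c-(b-r)^+d.
\end{align*}
If $a,b\ge r$ or $a,b\le r$, then $qz=0$. If $b<r<a$, the identity $p^2+4abcd=(ac+bd)^2$ gives $-cd\le p^2/(4ab)$, and so
\begin{align*}
qz=-(a-r)(r-b)\,cd&\le\frac{a-r}{a}\cdot\frac{r-b}{b}\cdot\frac{p^2}{4}\\
&\le\Big(\frac{r_k}{r_{k-1}}-1\Big)\frac{p^2}{4}.
\end{align*}
The case $a<r<b$ is symmetric. Since $r_k>r_{k-1}$, summing over $i,j$ proves (\ref{e:key}).

\textit{Summing over receivers.} We have $r_k\Delta W=\Delta Y_k-\Delta Z_k$ and
\[
2\ip{\Delta Q_k}{\Delta Y_k}=\|\Delta Q_k\|^2+\|\Delta Y_k\|^2-\|\Delta Y_{k-1}\|^2.
\]
With (\ref{e:key}), these give
\[
2\ip{\Delta W}{\Delta Q_k}\ge\frac{\|\Delta Q_k\|^2}{r_k}+\frac{\|\Delta Y_k\|^2}{r_k}-\frac{\|\Delta Y_{k-1}\|^2}{r_{k-1}}.
\]
The last two terms telescope, and $\Delta Y_0=0$. Therefore
\begin{align*}
\sum_{k=1}^K\frac{\|\Delta Q_k\|^2}{r_k}&\le2\ip{\Delta W}{\Delta Y_K}\\
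&=2\Tr\left[(D'-D)(Y_K-Y_K')\right]\le0,
\end{align*}
where the last step applies (\ref{e:price}) to each equilibrium. Hence $Q=Q'$.
\end{IEEEproof}

\subsection{Discussion}
DSC is a statement about every pair of feasible points, whereas Lemma \ref{l:transfer} tests one deviation from one equilibrium. This is why the proof of Proposition \ref{p:main} is short. It does not reprove DSC or the trace inequalities behind it.

Proposition \ref{p:all} covers weights for which DSC is false. DSC requires
\[
\sum_k\Tr\left[(Q_k'-Q_k)(G_k-G_k')\right]>0
\]
for all distinct $Q,Q'\in\mF$. Take $t=1$, $K=2$, $N_1=N_2={\bf S}=1$, $Q=(0,\epsilon)$ and $Q'=(2\epsilon,0)$. The left side equals
\[
\frac{\epsilon^2}{1+2\epsilon}\Big(4r_1-\frac{r_2}{1+\epsilon}\Big),
\]
which is negative for small $\epsilon>0$ whenever $r_2>4r_1$. The constant $4$ in \cite[Lemma~2]{YJM12} is thus sharp for DSC, although uniqueness continues beyond it.

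Degradedness and the encoding order are used in Lemma \ref{l:transfer}, in the existence half of Proposition \ref{p:main} and in (\ref{e:floor}). We make no claim about general broadcast channels, other encoding orders or linear precoding.

\section{Conclusions}
\label{sec:conclusions}
In the ADBC game with DPC in the order $(K,\ldots,1)$ and non-increasing positive weights, only the strongest receiver is served at a normalized equilibrium. A single transfer of covariance shows this, and it reduces the uniqueness theorem of \cite{YJM12} to the strict concavity of a single-user rate. For arbitrary positive weights, the same transfer leaves only receivers with strictly increasing weights, and a water-filling estimate shows that the equilibrium is again unique.

\end{document}
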